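# Empirical Likelihood Inequalities for U-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a finite-sample empirical likelihood inequality for U-statistics. For $n$ i.i.d. observations and any nonnegative integrable kernel of any order $m\le n$, the one-sided empirical log-likelihood ratio $D$ at the true mean satisfies $\mathbb P(D\ge t)\le (3+\ln n)\,t/(e^t-1)$. The resulting confidence bound is the value of a convex program. For kernels with values in $[0,1]$, it implies an empirical Bernstein inequality with the conditional variance and with remainder $mt/n$. For such kernels the bound is also optimal at every distribution, among all bounds that use only the observed kernel values and are valid for all such kernels. Its expected gap at level $\delta$ is at most $1+\varepsilon$ times that of any competitor, plus $\varepsilon m\ln(1/\delta)/n$, as soon as $\ln(1/\delta)\ge C(\varepsilon)\ln(3+\ln n)$. This holds uniformly in the kernel, its order and its degeneracy. We derive a PAC-Bayes bound for ranking, and a race whose sample size is optimal as $\delta\to0$, in the same sense and with the exact constant.

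## 1 Introduction

The quality of a ranking rule is measured on pairs or on lists of examples. For instance, a scoring function $h$ incurs on $z=(x,y)$ and $z'=(x',y')$ the loss

$$\ell_h(z,z')=\mathbb 1\{(y-y')(h(x)-h(x'))<0\}.\tag{1}$$

Its empirical risk is therefore a U-statistic. Certifying a rule, or choosing among several, requires confidence bounds for the mean of a U-statistic that can be computed from the data alone.

Peel, Anthoine and Ralaivola [22] gave empirical Bernstein inequalities for this purpose and proposed to use them in test set bounds and races. Behind their work lies a broader question: *what is the tightest confidence bound that can be extracted from the observed values of the kernel?* An inequality based on a variance cannot answer it in full. It does not describe Poisson-like samples, degenerate kernels, or the large deviations that determine the length of a race.

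For sample means, the answer is given by empirical likelihood [21], known in the bandit literature as $\mathrm{KL}_{\inf}$. Its finite-sample theory rests on the fact that the mean is linear in the distribution. The mean of a U-statistic is a polynomial in the distribution, and to our knowledge its empirical likelihood has been justified only asymptotically.

We give the finite-sample theory. The bound is obtained by reweighting the observations so as to make the U-statistic as small as possible, subject to a budget on the log-likelihood of the weights. We show that:

1. it is a valid lower confidence bound for every nonnegative integrable kernel, with an explicit budget that depends on neither the kernel nor its order (Theorem 2);
2. for $[0,1]$-valued kernels and small $\delta$, no generally valid bound based on the kernel values is appreciably better at any distribution (Theorem 3 and Corollary 2);
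3. it can be computed by convex optimization (Proposition 1).

The main idea is that any bias in the law of a sample can be undone, for all nonnegative kernels at once, by one set of weights whose product is the inverse likelihood ratio.

Section 2 fixes notation and reviews earlier inequalities. Section 3 contains the results and their proofs. Section 4 treats test set bounds, PAC-Bayes bounds and racing.

## 2 Background

### 2.1 Notation

The variables $Z_1,\dots,Z_n$ are independent with law $P$ on a measurable space $\mathcal Z$, and $1\le m\le n$. The kernel $q:\mathcal Z^m\to[0,\infty)$ is measurable and symmetric, with finite mean $\theta$. The letter $S$ ranges over the $m$-element subsets of $\{1,\dots,n\}$, and $q_S:=q((Z_i)_{i\in S})$. For weights $w\in(0,\infty)^n$, let

$$\bar w:=\frac1n\sum_i w_i,\qquad w_S:=\prod_{i\in S}w_i,\qquad U(w):=\binom nm^{-1}\sum_S q_Sw_S .$$

The ordinary U-statistic is $U:=U(1,\dots,1)$. We write $U_i$ for the average of $q_S$ over the sets containing $i$. For all reals $a_i$,

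$$\binom nm^{-1}\sum_Sq_S\sum_{i\in S}a_i=\frac mn\sum_iU_ia_i .\tag{2}$$

The conditional variance and its estimate are

$$\sigma^2:=\operatorname{Var}\mathbb E[q(Z_1,\dots,Z_m)\mid Z_1],\qquad \hat\sigma^2:=\frac1n\sum_i(U_i-U)^2 .$$

Finally, $\varphi(v):=v-1-\ln v\ge0$ and $\psi(t):=\int_0^1e^{st}\,ds=(e^t-1)/t$.

### 2.2 U-statistics and Earlier Inequalities

We use two classical facts. The first is Maclaurin's inequality: the average of $w_S$ over $S$ is at most $\bar w^m$.

The second is the Hoeffding decomposition [25]. A square-integrable symmetric kernel $k$ can be written as $k_S=\sum_{A\subseteq S}k^{(|A|)}(Z_A)$, with orthogonal terms. Put $s_j:=\mathbb E(k^{(j)})^2$ and $p_j:=\binom mj/\binom nj\le(m/n)^j$. The U-statistic $V$ of $k$ then satisfies

$$\operatorname{Var}k=\sum_{j\ge1}\binom mjs_j,\qquad \operatorname{Var}V=\sum_{j\ge1}p_j\binom mjs_j .\tag{3}$$

*Inequalities for U-statistics.* Hoeffding's bounds [8] treat $U$ as an average of $\lfloor n/m\rfloor$ independent kernel values; see [2] for the removal of the floor. They involve the variance of $q$, whereas the asymptotic variance of $U$ is $m^2\sigma^2/n$. Arcones [3] obtained the latter, with a remainder whose constant exceeds $2^{m+3}m^{m-1}$. The two inequalities of [22] are empirical counterparts of these results. The second keeps Arcones' constant and uses an estimate of $\sigma^2+\theta^2$.

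Maurer [14] and Maurer and Pontil [15] obtained remainders polynomial in $m$, the latter with an empirical variance. Kernels of growing order are studied in [18, 24]. Asymptotic methods include empirical likelihood [27], its jackknife variant [12], and the confidence sequences of [4].

*Inequalities for means.* When $m=1$, duality expresses the empirical likelihood ratio as a maximum of products of independent factors [9]. This gives finite-sample bounds [1, 20], whose near-optimality is studied in [26]. Ming et al. [17] and Zhu and Duchi [28] recently proved that the threshold $\ln(1/\delta)$ suffices in this case. The product representation is not available for general kernels of order $m\ge2$.

## 3 Main Results

All our validity statements follow from one lemma.

**Lemma 1** (Reweighting lemma). *Let $\nu$ be a probability measure on $\mathcal Z^n$ with density $\rho$ with respect to $P^n$. There are measurable weights $w_1,\dots,w_n$, positive and finite $\nu$-almost surely, such that*

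$$\prod_iw_i=\frac1\rho\quad\nu\text{-a.s.},\qquad \mathbb E_\nu\bar w\le1,\qquad \mathbb E_\nu U(w)\le\theta .$$

*Proof.* Let $\rho_i(z_1,\dots,z_i)$ be the density of the first $i$ coordinates, with $\rho_0=1$, and set $w_i:=\rho_{i-1}/\rho_i$. The product telescopes to $1/\rho$. For any measurable $G\ge0$,

$$\mathbb E_\nu[w_iG(Z_1,\dots,Z_i)]=\int\rho_{i-1}\mathbb 1\{\rho_i>0\}\,G\,dP^i\le\mathbb E_\nu\int G(Z_1,\dots,Z_{i-1},z)\,P(dz).$$

Taking $G=1$ gives $\mathbb E_\nu w_i\le1$. To bound $\mathbb E_\nu[q_Sw_S]$, apply the display to the largest index $i\in S$. The other weights in $w_S$ do not depend on $Z_i$, so this step removes $w_i$ and integrates one argument of $q$ against $P$. After $m$ such steps we obtain $\mathbb E_\nu[q_Sw_S]\le\theta$. $\square$

### 3.1 Empirical Likelihood Inequalities

**Definition 1.** For $t\ge0$, let

$$\mathcal W(t):=\Big\{w\in(0,\infty)^n:\ \bar w\le1,\ -\sum_i\ln w_i\le t\Big\}.$$

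The *empirical likelihood bound* and the *empirical log-likelihood ratio* are

$$L(t):=\min_{w\in\mathcal W(t)}U(w),\qquad D:=\min\Big\{-\sum_i\ln w_i:\ \bar w\le1,\ U(w)\le\theta\Big\}.$$

Every $w\in\mathcal W(t)$ satisfies

$$\sum_i\varphi(w_i)+n(1-\bar w)\le t.\tag{4}$$

Hence $\mathcal W(t)$ is compact and the minima are attained. If $\theta=0$, then $U=L(t)=D=0$ almost surely. The bound $L(t)$ is observable, it is at most $U$, and $L(t)>\theta$ holds exactly when $D>t$.

In the variables $\ln w_i$, the functions $U(w)$ and $\bar w$ are nonnegative combinations of exponentials of linear forms. They are therefore convex, and so are their logarithms. Both problems in Definition 1 are thus convex programs, whatever the kernel.

**Theorem 1** (Exponential inequality). *Let $\theta>0$. For $\lambda\in[0,1]$, put*

$$F_\lambda:=\inf_{w\in(0,\infty)^n}\Big\{\lambda\frac nm\ln\frac{U(w)}\theta+(1-\lambda)\,n\ln\bar w-\sum_i\ln w_i\Big\},$$

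*where the first term is omitted if $\lambda=0$. Then $\mathbb E\,e^{F_\lambda}\le1$.*

*Proof.* The infimum may be taken over rational $w$, so $F_\lambda$ is measurable, with values in $[-\infty,\infty)$. Fix $M>0$ and let $c:=\mathbb E\,e^{\min(F_\lambda,M)}$. We may assume $c>0$.

Apply Lemma 1 to $\rho:=e^{\min(F_\lambda,M)}/c$. Almost surely under $\nu$, the variable $F_\lambda$ is finite and $-\sum_i\ln w_i=\ln\rho\le F_\lambda-\ln c$. Insert these weights in the infimum and cancel $F_\lambda$. Since $\ln v\le v-1$, this gives

$$\ln c\le\lambda\frac nm\Big(\frac{U(w)}\theta-1\Big)+(1-\lambda)\,n(\bar w-1)\qquad\nu\text{-a.s.}$$

The right side has nonpositive mean under $\nu$, so $c\le1$. Now let $M\to\infty$. $\square$

*Remark* 1. Theorem 1 has the form of Maurey's infimum convolution inequalities [16], and the coordinate-by-coordinate construction in Lemma 1 is inspired by Marton's couplings [13]. Discarding influential observations to control an upper tail is the idea of the deletion method [11]. For $\lambda=1$, the infimum is a form of Gurvits' capacity [7] of the polynomial $U(w)$.

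We can now state the first main result. For $\delta\in(0,1)$, define $t_\delta$ by $\psi(t_\delta)=(3+\ln n)/\delta$. For $b\ge1$ we have $\psi(b+\ln b+1)\ge(be^{b+1}-1)/(2b)\ge e^b$. Therefore

$$\ln\frac1\delta\le t_\delta\le b+\ln b+1,\qquad\text{where } b=\ln\frac{3+\ln n}{\delta}.\tag{5}$$

**Theorem 2** (Empirical likelihood inequality). *For every $P$, every $m\le n$ and every nonnegative integrable kernel,*

$$\mathbb E\,\psi(D)\le3+\ln n .$$

*In particular, $\mathbb P(D\ge t)\le(3+\ln n)\,t/(e^t-1)$ for $t>0$, and $\theta\ge L(t_\delta)$ with probability at least $1-\delta$.*

*Proof.* We may assume $\theta>0$. Fix a sample with $D>0$. Then $U>\theta$, so $U(w)>0$ for all $w$. Write the constraints defining $D$ as

$$n\ln\bar w\le0,\qquad \frac nm\ln\frac{U(w)}\theta\le0 .$$

They are convex in $\ln w$ and hold strictly for small constant weights. So an optimal $w$ has Lagrange multipliers $\mu_*,\lambda_*\ge0$, and stationarity reads

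$$1=\mu_*\frac{w_i}{\bar w}+\lambda_*\frac nm\pi_i,\qquad\text{where }\pi_i:=\frac{\sum_{S\ni i}q_Sw_S}{\sum_Sq_Sw_S}.\tag{6}$$

Since $\sum_i\pi_i=m$, summing (6) over $i$ gives $\mu_*=1-\lambda_*$. Strong duality then says that $F_{\lambda_*}=D$. Put $\lambda_0:=1/(2n)$.

Suppose first that $\lambda_*\ge\lambda_0$. The map $\lambda\mapsto F_\lambda$ is an infimum of affine functions, hence concave. Also $F_0=0$, by the inequality of arithmetic and geometric means. Thus $F_\lambda\ge D\lambda/\lambda_*$ on $[0,\lambda_*]$, and

$$T:=\int_0^1\frac{e^{F_\lambda}}{\max(\lambda,\lambda_0)}\,d\lambda\ \ge\ \frac1{\lambda_*}\int_0^{\lambda_*}e^{D\lambda/\lambda_*}\,d\lambda=\psi(D).$$

Suppose next that $\lambda_*<\lambda_0$. Then $\mu_*>0$, so $\bar w=1$. The numbers $\lambda_*n\pi_i/m$ sum to $n\lambda_*<1/2$, and (6) gives

$$e^{-D}=\prod_i\frac{1-\lambda_*n\pi_i/m}{1-\lambda_*}\ge(1-n\lambda_*)\,e^{n\lambda_*}\ge\frac{\sqrt e}2 .$$

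Hence $\psi(D)\le e^D<1.22$. This bound also holds when $D=0$.

In all cases $\psi(D)\le T+1.22$. Theorem 1 gives $\mathbb ET\le1+\ln(2n)$, which proves the first claim. The others follow from Markov's inequality. $\square$

Relaxing the convex program produces inequalities in closed form. We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

**Corollary 1** (Empirical Bernstein inequality). *For every sample and every $t\ge0$,*

$$L(t)\ge U-m\hat\sigma\sqrt{\frac{2t}n}-\frac{mt}n\max_iU_i .\tag{7}$$

*If $q$ has values in $[0,1]$, then with probability at least $1-2\delta$,*

$$|U-\theta|\le m\hat\sigma\sqrt{\frac{2t_\delta}n}+\frac{m\,t_\delta}n .\tag{8}$$

*For such kernels we also have $D\ge(n/m)\,\mathrm{kl}(U\|\theta)$ whenever $U>\theta>0$.*

*Proof.* Let $w\in\mathcal W(t)$ and $\varphi_i:=\varphi(w_i)$. From $w_S\ge1+\ln w_S$ and (2),

$$\frac nm\big(U-U(w)\big)\le-\sum_iU_i\ln w_i=\sum_iU_i\varphi_i+\sum_i(U-U_i)(w_i-1)+nU(1-\bar w).$$

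For $v\le1$ we have $1-v\le\sqrt{2\varphi(v)}$. For $v\ge1$ we have $v-1=\varphi(v)+\ln v\le\varphi(v)+\sqrt{2\varphi(v)}$. Therefore

$$(U-U_i)(w_i-1)\le|U-U_i|\sqrt{2\varphi_i}+(U-U_i)_+\,\varphi_i .$$

Since $U\le\max_iU_i$, the Cauchy–Schwarz inequality and (4) give (7). Applying (7) and Theorem 2 to $q$ and to $1-q$ gives (8).

For the last claim, let $w$ attain $D$ and let $\gamma\in[0,1)$. By Maclaurin's inequality, the average of $(1-\gamma+\gamma q_S/\theta)\,w_S$ is at most $1$. Using the concavity of the logarithm twice, we get

$$\frac mnD\ge\binom nm^{-1}\sum_S\ln\Big(1-\gamma+\frac{\gamma q_S}\theta\Big)\ge U\ln\Big(1-\gamma+\frac\gamma\theta\Big)+(1-U)\ln(1-\gamma).$$

Now let $\gamma\to(U-\theta)/(1-\theta)$. $\square$

*Remark* 2. Lemma 2 below shows that $\mathbb E\hat\sigma^2\le\sigma^2+2\operatorname{Var}(q)/n$. So (8) has the correct variance, and the superexponential constant of [3, 22] has become $1$. The price is that $t_\delta$ exceeds $\ln(1/\delta)$ by iterated logarithms. For $m=1$, this price is known to be unnecessary [17, 28].

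### 3.2 Optimality at Every Distribution

In this section $q$ has values in $[0,1]$. We first specify the competitors.

**Definition 2.** Given $n$ and $m$, a *kernel-agnostic bound at level $\delta$* is a measurable function $L'$ of the array $(q_S)_S$ such that $\mathbb P(L'>\theta)\le\delta$ for every space $\mathcal Z$, every $P$ and every symmetric kernel of order $m$ with values in $[0,1]$.

This class contains $L(t_\delta)$, Hoeffding's bound and every empirical Bernstein bound for general bounded kernels. A competitor may be tailored to one particular distribution, provided it remains valid for the others.

For $f:\mathcal Z\to(0,\infty)$, let $\theta(f):=\mathbb E\big[q(Z_1,\dots,Z_m)\prod_{i\le m}f(Z_i)\big]$, and define

$$\Phi(r):=\inf\{\theta(f):\ \mathbb Ef\le1,\ -\mathbb E\ln f\le r\},\qquad\Gamma(r):=\theta-\Phi(r).$$

Taking geometric mixtures of feasible functions shows that $\Phi$ is convex. Thus $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$. In particular,

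$$\Gamma(cr)\le c\,\Gamma(r)\qquad\text{for }c\ge1.\tag{9}$$

The second main result identifies $\Gamma(t/n)$ as the best possible gap between $\theta$ and a confidence bound.

**Theorem 3** (Optimality). *For every $\varepsilon\in(0,1)$ there is $t_0(\varepsilon)$ such that the following holds for all $t\ge t_0(\varepsilon)$, all $m\le n$, all $P$ and all kernels with values in $[0,1]$.*

*(i) The empirical likelihood bound satisfies*

$$\theta-\mathbb EL(t)\le(1+\varepsilon)\,\Gamma(t/n)+\varepsilon\,\frac{mt}n .$$

*(ii) Every kernel-agnostic bound $L'$ at level $e^{-t}$ satisfies, with probability at least $1-\varepsilon$,*

$$\theta-L'\ge(1-\varepsilon)\,\Gamma(t/n)-\varepsilon\,\frac{mt}n .$$

The difficulty in (i) is that $n$ weights are fitted to $n$ observations, so the minimization might overfit. The next lemma rules this out, with no loss in $m$.

**Lemma 2.** *Let $n\ge2$. Let $V$ be the U-statistic of a square-integrable symmetric kernel $k$ of order $m$, and let $V_i$ be the average of $k_S$ over $S\ni i$. Then*

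$$\mathbb E\Big(V_1-V-\frac{n-m}n\,k^{(1)}(Z_1)\Big)^2\le\frac{2\operatorname{Var}k}n .$$

*Proof.* The case $m=n$ is trivial, so let $m<n$. For $|A|=j\ge1$, the coefficient of $k^{(j)}(Z_A)$ in $V$ is $p_j$. In $V_1$ it is $p_j\frac nm$ if $1\in A$, and $p_j\frac{n(m-j)}{m(n-j)}$ otherwise. The coefficients in $V_1-V$ are therefore

$$p_j\frac{n-m}m\quad(1\in A),\qquad-p_j\frac{n-m}m\cdot\frac j{n-j}\quad(1\notin A).$$

The term $A=\{1\}$ is the one subtracted in the statement. The squared coefficients of the other singletons sum to at most $1/n$. For $j\ge2$, with $x:=m/n$, the squared coefficients sum to

$$\binom mjp_j\Big(\frac{n-m}m\Big)^2\frac j{n-j}\le\binom mj\frac{j(1-x)x^{j-2}}n\le\binom mj\frac2n ,$$

because $(j-1)x^{j-2}\le\sum_{i\ge0}x^i=1/(1-x)$. Orthogonality and (3) complete the proof. $\square$

*Proof of Theorem 3.* Put $r:=t/n$ and $K:=16/\varepsilon$. If $mr>1/\varepsilon$, then (i) is trivial and (ii) follows from the validity of $L'$. So we assume $mr\le1/\varepsilon$. For large $t_0$ this forces $n\ge2$.

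For $v>0$, let $[v]$ be the nearest point of $[1/K,K]$. Then

$$([v]-v)_+\le\frac{\varphi(v)}K,\qquad\Big(\ln\frac v{[v]}\Big)_+\le\frac{\varphi(v)}K,\qquad\max\big\{([v]-1)^2,\ \ln^2[v]\big\}\le2K\varphi(v).\tag{10}$$

The first inequality holds because $\varphi\ge1$ on $(0,1/8]$. The second holds because $\ln(v/K)\le v/(eK)$ and $\varphi(v)\ge v/2$ for $v\ge8$. The third follows from $\varphi([v])\le\varphi(v)$ and the two bounds $2\varphi(v)\ge(v-1)^2/\max(1,v)$ and $2\varphi(v)\ge\min(1,v)\ln^2v$.

*Part (i), step 1: clipping.* Among the minimizers defining $L(t)$, let $w$ be the one for which $\ln w$ has least Euclidean norm. By convexity it is unique, so it is equivariant under permutations of the sample. It is measurable, being the limit as $\alpha\downarrow0$ of the minimizers of $U(w)+\alpha\|\ln w\|^2$ over $\mathcal W(t)$. Put $v_i:=[w_i]$. By (4) and (10),

$$\sum_i(v_i-w_i)_+\le\frac tK,\qquad\bar v\le1+\frac rK,\qquad-r\Big(1+\frac1K\Big)\le\frac1n\sum_i\ln v_i\le\frac rK.\tag{11}$$

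Consider the segment from $w$ to $\max(v,w)$. By Maclaurin's inequality, each partial derivative of $U(\cdot)$ on this segment is at most

$$\frac mn\Big(\frac{n(1+r/K)}{n-1}\Big)^{m-1}\le\frac mn\,e^{1+mr/K}\le\frac{8m}n .$$

Hence

$$U(v)\le L(t)+8mr/K.\tag{12}$$

*Step 2: passing to the population.* Define $f$ by $\ln f(Z_1):=\mathbb E[\ln v_1\mid Z_1]$. Equivariance, Jensen's inequality and (11) give $\mathbb Ef\le1+r/K$ and $-\mathbb E\ln f\le r(1+1/K)$. So $f/(1+r/K)$ is feasible for $\Phi(r(1+2/K))$, and (9) yields

$$\theta(f)\ge\theta-(1+2/K)\,\Gamma(r).\tag{13}$$

By (4), (10) and (11), we also have $\mathbb Ef^2\le\mathbb Ev_1^2\le1+2r/K+2Kr\le e^{3Kr}$. The kernel $k:=q\prod_if(z_i)$ therefore has mean $\theta(f)$ and satisfies $\mathbb Ek^2\le B^2$, where $B^2:=e^{3K/\varepsilon}$.

*Step 3: bounding the overfit.* Let $\eta_i:=\ln v_i-\ln f(Z_i)$, with average $\bar\eta$. Then

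$$\mathbb E[\eta_i\mid Z_i]=0,\qquad \mathbb E\eta_1^2+\mathbb E\ln^2f=\mathbb E\ln^2v_1\le2Kr .$$

We have $q_Sv_S=k_S\exp(\sum_{i\in S}\eta_i)\ge k_S(1+\sum_{i\in S}\eta_i)$. With $V$ and $V_1$ as in Lemma 2, identity (2) gives

$$\mathbb EU(v)\ge\theta(f)+m\,\mathbb E[(V_1-V)\eta_1]+m\,\mathbb E[V\bar\eta].\tag{14}$$

Since $\eta_1$ is orthogonal to all functions of $Z_1$, Lemma 2 gives

$$|\mathbb E[(V_1-V)\eta_1]|\le B\sqrt{2/n}\,\sqrt{2Kr}=2Br\sqrt{K/t}.$$

Next, $\bar\eta$ has mean zero. It is the difference of $\frac1n\sum_i\ln v_i$, whose absolute value is at most $2r$ by (11), and an i.i.d. average of variance at most $2Kr/n$. Its standard deviation is thus at most $r(2+\sqrt{2K/t})$. By (3), $\operatorname{Var}V\le B^2m/n\le B^2/(\varepsilon t)$.

Combining these estimates with (12), (13) and (14), we find

$$\theta-\mathbb EL(t)\le\Big(1+\frac2K\Big)\Gamma(r)+mr\bigg(\frac8K+2B\sqrt{\frac Kt}+\frac{B\,(2+\sqrt{2K/t})}{\sqrt{\varepsilon t}}\bigg).$$

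The constants $B$ and $K$ depend only on $\varepsilon$, and $8/K=\varepsilon/2$. This proves (i) for large $t_0$.

*Part (ii).* We use a change of measure. Let $r':=(1-3/K)r$. Choose $f$ feasible for $\Phi(r')$ with $\theta(f)\le\Phi(r')+mr/K$. Then $\mathbb E\varphi(f)\le r'$. By (10), the function $g:=[f]/(1+r'/K)$ satisfies

$$\mathbb Eg\le1,\qquad-\mathbb E\ln g\le(1+2/K)\,r'\le(1-1/K)\,r,\qquad\operatorname{Var}\ln g\le2Kr .$$

Moreover $g\le f+([f]-f)_+$, and the last term has mean at most $r/K$. Since $q\le1$, expanding the product and using (9) gives

$$\theta(g)\le\theta(f)+(1+r/K)^m-1\le\theta-(1-3/K)\,\Gamma(r)+3mr/K.\tag{15}$$

Add a point $\partial$ to $\mathcal Z$, and set $q=0$ whenever one of its arguments is $\partial$. Let $Q$ have density $g$ with respect to $P$ on $\mathcal Z$, and put its remaining mass at $\partial$. The kernel has mean $\theta(g)$ under $Q$. So the event $E:=\{L'>\theta(g)\}$ satisfies

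$$e^{-t}\ge Q^n(E)\ge\mathbb E\Big[\mathbb 1_E\prod_ig(Z_i)\Big].$$

Split $E$ according to whether $-\sum_i\ln g(Z_i)$ exceeds $(1-\frac1{2K})t$. Chebyshev's inequality then gives $\mathbb P(E)\le e^{-t/(2K)}+8K^3/t$. This is at most $\varepsilon$ for large $t_0$, and (15) proves (ii). $\square$

The two parts combine into a comparison at a common confidence level.

**Corollary 2.** *For every $\varepsilon>0$ there is $C(\varepsilon)$ such that the following holds whenever $\ln(1/\delta)\ge C(\varepsilon)\ln(3+\ln n)$. For all $m\le n$, all $P$, all kernels with values in $[0,1]$ and all kernel-agnostic bounds $L'$ at level $\delta$,*

$$\mathbb E\big(\theta-L(t_\delta)\big)_+\le(1+\varepsilon)\,\mathbb E(\theta-L')_++\varepsilon\,\frac{m\ln(1/\delta)}n .$$

*Proof.* We first show that

$$\sqrt{\operatorname{Var}U}\le\Gamma(1/n)+3m/n.\tag{16}$$

By (3), $\sqrt{\operatorname{Var}U}\le m\sigma/\sqrt n+m/n$. This settles the case $\sigma\le2/\sqrt n$. Otherwise, the function $f:=1-q^{(1)}/(\sigma\sqrt n)$ has mean $1$ and takes values in $[1/2,3/2]$, so $-\mathbb E\ln f\le\mathbb E(f-1)^2=1/n$. Expand $\prod_{i\le m}f(Z_i)$ in the variables $f(Z_i)-1$. The terms of degree at least two have total second moment $(1+1/n)^m-1-m/n\le(m/n)^2$. Thus $\theta(f)\le\theta-m\sigma/\sqrt n+m/n$, which proves (16).

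Now let $s:=\ln(1/\delta)$ and let $\eta>0$ be small. By (5), for large $C$ we have $\max(1,t_0(\eta))\le s\le t_\delta\le(1+\eta)s$ and $\sqrt\delta\le\eta$. Since $L(t_\delta)\le U$, Theorem 2 and the Cauchy–Schwarz inequality give $\mathbb E(L(t_\delta)-\theta)_+\le\eta\sqrt{\operatorname{Var}U}$. Together with Theorem 3(i), (9) and (16), this gives

$$\mathbb E\big(\theta-L(t_\delta)\big)_+\le(1+4\eta)\,\Gamma(s/n)+5\eta\,ms/n .$$

Theorem 3(ii) gives $\mathbb E(\theta-L')_+\ge(1-\eta)^2\,\Gamma(s/n)-\eta\,ms/n$. It remains to choose $\eta$ small in terms of $\varepsilon$. $\square$

*Remark* 3. Constant functions $f$ show that $\Gamma(r)\ge\theta(1-e^{-mr})$. If $\theta\ge1/2$ and $s=\ln(1/\delta)\le n/m$, then $\Gamma(s/n)\ge ms/(4n)$. The additive term in Corollary 2 can then be absorbed in the factor $1+\varepsilon$. This covers upper bounds on any risk of at most $1/2$, where $q$ is one minus the loss.

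*Remark* 4. A procedure that knows the kernel outside the sample can sometimes do better, for example when the kernel is constant. For the loss (1) with unrestricted real scores and labels, such knowledge does not help at distributions of bounded support, because $\partial$ can be realized in the plane. For $q=\ell_h$, use a point above and to the right of the support. For $q=1-\ell_h$, use a nonatomic law on a decreasing segment above and to the left of it. Part (ii) then applies to every procedure that is valid for all joint laws of score and label.

### 3.3 Efficient Computation

The bound $L(t)$ is the value of a smooth convex program in $n$ variables with two constraints. An approximate minimizer overestimates $L(t)$, which is the unsafe direction. The following certificate lets a solver stop at any iterate.

**Proposition 1.** *Let $v\in(0,\infty)^n$, $c_i:=v_i\,\partial_iU(v)$, $a\ge\max_ic_i$ and $b_i:=a-c_i$. Then*

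$$L(t)\ge U(v)-\sum_ic_i\ln v_i-at-\sum_{i:\,b_i>0}b_i\ln(b_i/\bar b).$$

*If $t>0$ and $v$ is optimal, equality holds for some $a$. For the loss (1) with binary labels, and for one minus this loss, $U(v)$ and its gradient can be computed in $O(n)$ operations after one sort of the scores.*

*Proof.* For $w\in\mathcal W(t)$, convexity in $\ln w$ gives $U(w)\ge U(v)+\sum_ic_i\ln(w_i/v_i)$. Also $\sum_ic_i\ln w_i\ge-at-\sum_ib_i\ln w_i$. Since $\bar w\le1$, Gibbs' inequality bounds $\sum_ib_i\ln w_i$ by $\sum_{b_i>0}b_i\ln(b_i/\bar b)$. This proves the inequality.

At an optimum, the Lagrange conditions provide $a,\kappa\ge0$ with $a-c_i=\kappa v_i$, $a(t+\sum_i\ln v_i)=0$ and $\kappa(1-\bar v)=0$. Substituting these gives equality.

For the loss (1), $\binom n2\partial_iU(v)$ is the total weight of the examples of opposite label whose scores lie strictly on the wrong side of the score of $i$. Two running sums over the sorted scores give all these numbers. This is a weighted form of the counting argument in [22]. For one minus the loss, subtract them from $\sum_{j\ne i}v_j$. In both cases $U(v)=\frac12\sum_ic_i$. $\square$

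## 4 Applications and Discussion

### 4.1 Test Set Bounds and PAC-Bayes Bounds

Let a rule $h$ have a symmetric $[0,1]$-valued loss of order $m$, with risk $R(h)$ and empirical risk $\hat R(h)$. Take $q$ to be one minus the loss. On a test set, Theorem 2 gives $R(h)\le1-L(t_\delta)$ with probability at least $1-\delta$. Corollary 2 describes how little this can be improved.

Because Theorem 2 bounds an expectation, it also applies to rules chosen from the data. Assume that the loss is jointly measurable, and fix a prior $\Pi$ on rules.

**Corollary 3.** *With probability at least $1-\delta$, every posterior $\Lambda$ with finite $\mathrm{KL}(\Lambda\|\Pi)$ satisfies $\mathbb E_\Lambda D_h\le t$ and*

$$\mathbb E_\Lambda R(h)\le\mathbb E_\Lambda\hat R(h)+m\sqrt{\frac{2t\,\mathbb E_\Lambda\hat\sigma_h^2}n}+\frac{mt}n ,$$

*where $t=b+\ln b+1$ and $b=\mathrm{KL}(\Lambda\|\Pi)+\ln\frac{3+\ln n}\delta$.*

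*Proof.* By Theorem 2 and Markov's inequality, $\mathbb E_\Pi\psi(D_h)\le(3+\ln n)/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_\Lambda\ln\psi(D_h)\le b$. Since $\ln\psi$ is convex and increasing, $\mathbb E_\Lambda D_h\le t$. Now apply (7) to each $h$ with budget $D_h$, using $L_h(D_h)\le1-R(h)$. Averaging with the Cauchy–Schwarz inequality gives the result. $\square$

For $m=1$, PAC-Bayes bounds of this type appear in [10]. The bounds of [23] for ranking control a binary relative entropy with effective sample size about $n/m$. By Corollary 1, $D_h$ dominates the one-sided version of that quantity.

### 4.2 Optimal Racing

Consider $J\ge2$ fixed rules whose symmetric losses $q_1,\dots,q_J$ have order $m$ and values in $[0,1]$. The observations arrive one at a time. A *kernel-agnostic race at level $\delta$* observes the losses on all tuples seen so far, stops, and names a rule. For every distribution and every family of losses, it must name a suboptimal rule with probability at most $\delta$.

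Empirical Bernstein races are studied for means in [19] and are proposed for ranking in [22]. Optimal constants for identification problems are characterized in [6] and, in great generality, in [5]. Here we attain the optimal constant for U-statistics with an explicit convex procedure.

Let $L_{ab,n}$ and $\Phi_{ab}$ denote $L$ and $\Phi$ for the kernel $(1+q_a-q_b)/2$, with $L$ computed from $n$ observations. Define $t_n$ by $\psi(t_n)=Jn(n+1)(3+\ln n)/\delta$. At each time $n\ge m$, discard rule $a$ if $L_{ab,n}(t_n)>1/2$ for some surviving rule $b$. A survivor of least empirical risk is never discarded at that step. Let $\tau_\delta$ be the first time at which only one rule remains, and name that rule.

**Theorem 4.** *This is a kernel-agnostic race at level $\delta$. Suppose that rule $1$ is the unique minimizer of the risk, and let*

$$I:=\min_{a\ne1}\ \inf\{r:\Phi_{a1}(r)<1/2\}.$$

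*Then $0<I<\infty$, and $\tau_\delta/\ln(1/\delta)\to1/I$ in probability as $\delta\to0$. For any kernel-agnostic races at levels $\delta$, with stopping times $\tau'_\delta$, and any $c<1/I$, we have $\mathbb P\big(\tau'_\delta\le c\ln(1/\delta)\big)\to0$.*

*Proof.* By Theorem 2 and a union bound over $b$ and $n$, a given optimal rule is ever discarded with probability at most $\delta$.

For any $[0,1]$-valued kernel, $\theta-m\sqrt{2r}\le\Phi(r)\le\theta e^{-mr}$. The left inequality holds because a feasible $f$ satisfies $\theta-\theta(f)\le m\,\mathbb E(1-f)_+\le m\sqrt{2\,\mathbb E\varphi(f)}$. Hence $0<I<\infty$. Since $\Phi$ is convex with limit $0$, it decreases strictly while it is positive. So $\Phi_{a1}(r)>1/2$ for all $r<I$ and $a\ne1$.

We next show that $L(nr)\to\Phi(r)$ in probability, for a fixed kernel and a fixed $r>0$. Let $f$ be feasible for $\Phi(r-2\eta)$, where $0<\eta<r/2$. By the strong laws for means and U-statistics [25], the weights $e^{-\eta}f(Z_i)$ eventually belong to $\mathcal W(nr)$, and their objective value tends to $e^{-m\eta}\theta(f)$. As $\Phi$ is continuous at $r$, we get $\limsup L(nr)\le\Phi(r)$ almost surely. Theorem 3(i) gives $\liminf\mathbb EL(nr)\ge\Phi(r)$. Since $L$ is bounded, the convergence follows.

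For $0<r<r'<I$, take $n=\lceil\ln(1/\delta)/r\rceil$. Then $t_n\le nr'$ for small $\delta$. With probability tending to one, rule $1$ survives and $L_{a1,n}(t_n)>1/2$ for all $a\ne1$. On this event $\tau_\delta\le n$.

For the lower bound, let $0<c<1/I$, $I<r<1/c$ and $n=\lfloor c\ln(1/\delta)\rfloor$. Choose $a$ and $f$ with $\mathbb Ef\le1$ and $-\mathbb E\ln f<r$, such that $\theta(f)<1/2$ for the kernel $(1+q_a-q_1)/2$. Let $Q$ have density $f$ on $\mathcal Z$ and put its remaining mass at a new point $\partial$. On tuples containing $\partial$, set $q_1=1$ and all other losses to $0$. Under $Q$, rule $a$ is strictly better than rule $1$. The change of measure used in Theorem 3(ii) gives

$$\mathbb P(\tau'_\delta\le n,\ \text{rule 1 is named})\le\delta e^{nr}+\mathbb P\Big(-\sum_{i\le n}\ln f(Z_i)>nr\Big)\longrightarrow0 .$$

Another rule is named with probability at most $\delta$. This proves the lower bound, which applies in particular to $\tau_\delta$. $\square$

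## 5 Conclusion

Empirical likelihood gives valid finite-sample lower confidence bounds for U-statistics with arbitrary nonnegative integrable kernels. The bounds are values of convex programs, and for bounded kernels they imply both Bernstein and relative entropy inequalities. At high confidence they are as tight as any kernel-agnostic bound, up to the errors stated in Corollary 2, and they lead to an asymptotically optimal race.

Two questions remain open. We do not know whether the factor $(3+\ln n)\,t$ in Theorem 2 can be removed for $m\ge2$, as it can for means. At conventional confidence levels this factor is not negligible. Also, our proof gives a very large $t_0(\varepsilon)$ in Theorem 3, and we have not determined its true order.
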